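# Optimal Preassigned Directions for Minimizing and Sampling Over the Unbounded Simplex

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $f$ be a smooth, strongly convex function with condition number $\kappa$ on the set $x_1\le\cdots\le x_n$. We ask how many exact minimizations along lines are needed, in the worst case, to halve the expected error. The directions may be random, but they must be chosen without reference to $f$ or to the iterates. For large $n$ the answer is of order $\kappa n^{3/2}$. It is attained by translating, with equal probability, either a random block of at most $\sqrt{2n}$ consecutive coordinates or a random final block. The same answer holds for Gibbs sampling from $e^{-f}$, with relative entropy in place of the error. On the bounded simplex both problems require at least of order $\kappa n^2$ such steps.

## 1. INTRODUCTION

Estimation under an order restriction leads to the minimization of a convex function $f$ over the unbounded simplex

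$$S=\{x\in R^n: x_1\le x_2\le\cdots\le x_n\}.$$

The Bayesian counterpart is to sample from the density proportional to $e^{-f}$ on $S$.

Saunders and Crawford [17] minimize by translating a block of consecutive coordinates by the best feasible amount, taking all $n(n+1)/2$ blocks in turn. They prove convergence for strictly convex, continuously differentiable $f$ with bounded level sets, and give no rate. If each translation is instead drawn from its conditional distribution, one obtains a Gibbs sampler. Single-coordinate samplers were applied to order restrictions by Gelfand, Smith and Lee [8], and joint moves of several coordinates were studied by Liu and Sabatti [11].

We ask which blocks are worth moving, how often they should be moved, and whether other directions would do better. Suppose that $f$ is smooth and strongly convex with condition number $\kappa$. Known methods halve the error in $O(\kappa n^2)$ steps, in two ways.

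The first is to take the differences $x_j-x_{j-1}$ as coordinates, so that only final blocks are moved. Then $S$ becomes a product set, and the coordinatewise condition number is at most $4\kappa n$. One can apply the theory of random coordinate descent [13], [14], or the theorem of Ascolani, Lavenant and Zanella [2] on the Gibbs sampler. The second way, for minimization, is to choose uniformly among all blocks and argue as Necoara and Patrascu [12] do for pairs of coordinates. There are also bounds for hit-and-run samplers on general convex bodies [9], but these depend on the shape of the body.

The order $\kappa n^2$ cannot be improved for either of these two choices, yet neither choice is optimal. We show that a mixture of short blocks and final blocks multiplies the expected error, or the relative entropy, by at most

$$1-\frac{1}{4\sqrt2\,\kappa n^{3/2}}$$

at every step. For fixed $\kappa$, any fixed reduction thus takes a vanishing fraction of the number of steps in one sweep of [17]. We also show that, for $n\ge144$, no preassigned sequence of directions guarantees a halving in $\kappa n^{3/2}/3000$ steps. This holds for arbitrary vectors, taken in any deterministic or random order. The exponent $3/2$ depends on the simplex being unbounded.

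The lower bounds concern exact steps along preassigned lines. They do not apply to adaptively chosen directions, to projected gradient methods, or to methods with momentum. For example, the accelerated method of [10], applied to the differences, halves the error in $O(\sqrt\kappa\,n^{3/2})$ steps. Our upper bound uses random choice, and we do not know whether a deterministic order attains it.

Several ideas in the proofs are borrowed. Decomposition without cancellation goes back to Rockafellar [15], and rates are derived from stable decompositions in the multigrid literature, for example in [18]. The functional in Lemma 2 is the $L^1$ total variation model of [1], [4]. Comparing a Gibbs step with one part of a transport map is the method of [2]. The triangular map used there requires the directions to form a basis. Our directions are linearly dependent, and we construct a transport cost adapted to them.

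## 2. THE ITERATION OPERATORS

Let $n\ge2$ and $\kappa\ge1$. We write $|x|$ for the Euclidean norm and $|x|_1=\sum|x_i|$. The function $f$ is subject to two conditions.

1° It is continuously differentiable on $S$.

2° For some $\mu>0$, with $L=\kappa\mu$, and for all $x,y\in S$,

$$\frac\mu2|y-x|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2|y-x|^2 .$$

Let $x^*$ be the minimizing point. The *error* at $x$ is $f(x)-f(x^*)$. Let $\pi$ be the probability measure on $S$ with density proportional to $e^{-f}$, and put

$$D(\nu)=\int\log\frac{d\nu}{d\pi}\,d\nu .$$

For $d\neq0$, let $A_dx$ be the point which minimizes $f$ on $S\cap(x+Rd)$. Let $P_d$ be the Markov kernel which draws a point from the conditional distribution of $\pi$ on that line. On $L^2(\pi)$ it acts as an orthogonal projection.

**Definition:** A *schedule* is a random sequence of nonzero vectors $d_1,d_2,\dots$ with any joint distribution. It may depend on $n$ and $\kappa$, but not on $f$, the starting point or the iterates. It *halves the error in $k$ steps* if, for every $f$ satisfying 1°, 2° and every $x\in S$, the expected error at $A_{d_k}\cdots A_{d_1}x$ is at most half the error at $x$. It *halves the entropy in $k$ steps* if

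$$D\big(E\,\nu P_{d_1}\cdots P_{d_k}\big)\le\tfrac12D(\nu)$$

for every such $f$ and every $\nu$ with $D(\nu)<\infty$.

Let $\delta_j$ be the $j$th unit vector. A *block* is a vector $b=\delta_i+\cdots+\delta_j$ with $i\le j$. Its length is $j-i+1=|b|_1=|b|^2$. The *tails* are the blocks $t_j=\delta_j+\cdots+\delta_n$. With the convention $x_0=x_{n+1}=0$ we put

$$\Delta x_j=x_j-x_{j-1},\qquad V(x)=\sum_{j=1}^n|\Delta x_j| .$$

Thus $x=\sum_{j\le n}\Delta x_j\,t_j$, and $S$ is defined by $\Delta x_j\ge0$ for $2\le j\le n$.

Set $r=\sqrt{2n}$, and call a block *short* if its length is at most $r$. Let $G$ be the list of the short blocks together with the $n$ tails. A short tail is entered twice, once in each role. We distribute probability $1/2$ uniformly over the short blocks and $1/2$ uniformly over the tails. The resulting probabilities satisfy

$$p_g\ge\frac1{2rn}\ \text{ for short blocks},\qquad p_g=\frac1{2n}\ \text{ for tails}.\tag{2.1}$$

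Our schedule consists of independent draws from this distribution. Finally put

$$\Lambda=4rn=4\sqrt2\,n^{3/2},\qquad\lambda=\frac1{\kappa\Lambda},\qquad\theta_g=\frac\lambda{p_g}.$$

By (2.1) we have $0<\theta_g\le1/2$.

## 3. THE DECOMPOSITION OF A DISPLACEMENT

We wish to write any displacement in terms of $G$, with small coefficients and with no cancellation in any of the differences.

**LEMMA 1:** Every $u\in R^n$ is a sum $\sum c_bb$ over blocks such that, whenever $c_b\ne0$, we have $c_bu_i>0$ if $b_i=1$, and $c_b\,\Delta b_j\,\Delta u_j>0$ if $\Delta b_j\neq0$. Consequently

$$\sum|c_b|\,|b|_1=|u|_1,\qquad\sum|c_b|\,V(b)=V(u).$$

**PROOF:** Write $u=\int_0^\infty(1_{\{u>s\}}-1_{\{u<-s\}})\,ds$, split each level set into maximal runs of consecutive indices, and collect terms. A run $i,\dots,j$ of $\{u>s\}$ has $u>0$ throughout, $u_{i-1}\le s<u_i$, and $u_j>s\ge u_{j+1}$. The negative runs are symmetric. This gives the sign conditions. They exclude cancellation in every coordinate and every difference, which gives the identities.

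**LEMMA 2:** Given $v\in R^n$, let $w$ minimize

$$\Phi(w)=|v-w|_1+\frac r2V(w),$$

and put $u=v-w$. Then

(a) $\Delta u_j\,\Delta w_j\ge0$ for $1\le j\le n$;

(b) $u$ is not strictly positive, nor strictly negative, on more than $r$ consecutive indices;

(c) $|u|^2+\dfrac r2\displaystyle\sum_{j=1}^n(\Delta w_j)^2\le2|v|^2$.

**PROOF:** Take the $\Delta w_j$ as variables. The subgradient condition provides numbers $\sigma_i\in[-1,1]$, with $\sigma_i=\operatorname{sgn}u_i$ if $u_i\ne0$, whose sums $\tau_j=\sigma_j+\cdots+\sigma_n$ satisfy

$$|\tau_j|\le\frac r2,\qquad\tau_j=\frac r2\operatorname{sgn}\Delta w_j\ \text{ if }\Delta w_j\ne0 .$$

Put $\tau_{n+1}=0$.

Suppose $\Delta w_j>0$. Then $\sigma_j=\tau_j-\tau_{j+1}\ge0$, so $u_j\ge0$. If $j\ge2$, then also $\sigma_{j-1}=\tau_{j-1}-\tau_j\le0$, so $u_{j-1}\le0$. If $j=1$, then $u_0=0$. In either case $\Delta u_j\ge0$. The opposite sign is symmetric, and (a) follows.

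If $u$ has one strict sign on $i,\dots,j$, then $j-i+1=|\tau_i-\tau_{j+1}|\le r$. This is (b).

For (c), let $\beta(z)=z|z|$. This function is increasing, and $|\beta(z)-\beta(z')|\ge\frac12(z-z')^2$. Summation by parts gives

$$|v|^2\ge\sum_i\sigma_i\beta(v_i)=\sum_i\sigma_i\big[\beta(v_i)-\beta(w_i)\big]+\sum_j\tau_j\big[\beta(w_j)-\beta(w_{j-1})\big].$$

The first sum on the right is at least $\frac12|u|^2$, and the second is at least $\frac r4\sum(\Delta w_j)^2$. This completes the proof.

We now give each member of $G$ a price:

$$\omega_g=V(g)+|g|_1\ \text{ for short blocks},\qquad\omega_g=V(g)+\frac r2\ \text{ for tails}.$$

A representation $v=\sum_Gc_gg$ is called *cheapest* if it minimizes $\sum\omega_g|c_g|$.

**LEMMA 3:** In every cheapest representation of $v$, each number $c_g\Delta g_j$ with $1\le j\le n$ lies between $0$ and $\Delta v_j$, and

$$\sum_G\frac{c_g^2|g|^2}{p_g}\le\Lambda|v|^2 .\tag{3.1}$$

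**PROOF:** In any representation, let $u$ be the sum of the short terms and $w$ the sum of the tail terms. The coefficient of the tail $t_j$ is then $\Delta w_j$. We have

$$\sum_G|c_g|V(g)\ge V(v),\qquad\sum_{\rm short}|c_g|\,|g|_1\ge|u|_1,\qquad|u|_1+\frac r2V(w)\ge\min\Phi .\tag{3.2}$$

Hence the total price is at least $V(v)+\min\Phi$.

This price is attained. Take $w$ to minimize $\Phi$, and decompose $u=v-w$ by Lemma 1. Only short blocks occur, by Lemma 2(b), and $V(u)+V(w)=V(v)$ by Lemma 2(a).

A cheapest representation therefore has equality in all three parts of (3.2). The first equality gives $\sum_g|c_g\Delta g_j|=|\Delta v_j|$ for each $j\le n$, which is our first assertion. The second says that the numbers $|c_g|$, summed over the short blocks containing $i$, add up to $|u_i|$. Hence $\sum_{\rm short}c_g^2|g|^2\le|u|^2$. The third allows us to use Lemma 2(c). Since $|t_j|^2\le n$ and $n/r=r/2$, we obtain from (2.1)

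$$\sum_G\frac{c_g^2|g|^2}{p_g}\le2rn|u|^2+2n^2\sum(\Delta w_j)^2=2rn\Big[|u|^2+\frac r2\sum(\Delta w_j)^2\Big]\le4rn|v|^2 .$$

## 4. PROOF OF CONVERGENCE

One computation serves for both iterations. Let $v=\sum c_gg$, and suppose that $x$, $x+v$ and all the points $x+\theta_gc_gg$ lie in $S$. Suppose also that (3.1) holds with $\eta\ge0$ added on the right. Since $p_g\theta_g=\lambda$ and $L\lambda\Lambda=\mu$, the two halves of 2° give

$$\begin{aligned}\sum p_gf(x+\theta_gc_gg)&\le f(x)+\lambda\langle\nabla f(x),v\rangle+\frac{L\lambda^2}2\big(\Lambda|v|^2+\eta\big)\\&\le(1-\lambda)f(x)+\lambda f(x+v)+L\eta .\end{aligned}\tag{4.1}$$

**THEOREM 1:** If $f$ satisfies 1° and 2°, then for every $x\in S$

$$\sum_Gp_g\big[f(A_gx)-f(x^*)\big]\le(1-\lambda)\big[f(x)-f(x^*)\big].$$

**PROOF:** Take a cheapest representation of $v=x^*-x$. By Lemma 3, the $j$th difference of $x+\theta_gc_gg$ lies between $\Delta x_j$ and $\Delta x^*_j$, so this point is in $S$. Hence $f(A_gx)\le f(x+\theta_gc_gg)$, and (4.1) with $\eta=0$ gives the result.

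For the sampler we must move a whole distribution, and the coefficients $c_g$ must vary with $x$ in a way that controls entropy. We begin by smoothing the prices. For $\varepsilon>0$ put

$$\psi_g(c)=\omega_g\sqrt{c^2+\varepsilon^2}+\varepsilon c^2,\qquad h(v)=\min\Big\{\sum\psi_g(c_g):\sum c_gg=v\Big\}.$$

The minimizing coefficients are unique, and we call them $c_g(v)$. Let $\chi_g$ be the inverse function of $\psi_g'$. Its derivative lies between positive constants. Since $G$ spans $R^n$, the map

$$\alpha\mapsto\sum\chi_g(\langle\alpha,g\rangle)\,g$$

is the gradient of a smooth function whose Hessian lies between positive multiples of $I$. It is therefore a diffeomorphism of $R^n$. If it sends $\alpha$ to $v$, the Lagrange conditions give

$$c_g(v)=\chi_g(\langle\alpha,g\rangle),\qquad\nabla h(v)=\alpha,\qquad\nabla^2h(v)=\Big(\sum\chi_g'(\langle\alpha,g\rangle)\,gg^{\mathsf T}\Big)^{-1}.\tag{4.2}$$

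In particular $h$ is smooth, its Hessian is bounded, and $\nabla h$ is one-to-one.

**LEMMA 4:** Let a bounded set of vectors $v$ and a number $\eta>0$ be given. If $\varepsilon$ is small enough, then for all these $v$, all $g$ and all $j\le n$,

$$c_g(v)\Delta g_j\ge\min(0,\Delta v_j)-\eta,\qquad\sum\frac{c_g(v)^2|g|^2}{p_g}\le\Lambda|v|^2+\eta .$$

**PROOF:** Otherwise one of the inequalities fails along sequences $\varepsilon_i\to0$ and $v^i\to v$. Take a cheapest representation of $v$ and adjust its tail coefficients so that it represents $v^i$. The adjustments tend to zero, so the smoothed prices tend to the cheapest price of $v$. It follows that the coefficients $c_g(v^i)$ are bounded, and that each of their limit points is a cheapest representation of $v$. This contradicts Lemma 3.

We shall use three standard facts, and we denote a measure and its Lebesgue density by the same letter.

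(A) *Kantorovich duality* [16, Chapter 1]. Let $\nu,\rho$ be probability measures on a compact set $K$, and let $h$ be continuous. There are a continuous function $\zeta$ on $K$ and a coupling of $\nu$ and $\rho$ which is carried by pairs $(x,y)$ such that $y$ maximizes $\zeta(y)-h(y-x)$ over $K$.

(B) *Alexandrov's theorem* [19, Theorem 14.25]. Suppose $\phi+C|x|^2$ is convex on $R^n$. At almost every $x$, the function $\phi$ has a second order expansion with a symmetric matrix $\nabla^2\phi(x)$, and $\nabla\phi$, on the set where it exists, has this matrix as its derivative at $x$.

(C) *The area formula* [5, 3.1.8 and 3.2.5]. Let a Borel map $T$ be defined on a Borel set which carries the density $\nu$, and be differentiable at each point relative to that set. Then $T$ sends $\{\det\nabla T=0\}$ to a null set. If $\det\nabla T\neq0$ $\nu$-almost everywhere, the image of $\nu$ has density $y\mapsto\sum_{T(x)=y}\nu(x)/|\det\nabla T(x)|$.

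Write $H(\nu)=\int\nu\log\nu\,dx$. The map in the next lemma is the optimal transport for the cost $h$, as in [6].

**LEMMA 5:** Let $\nu$ and $\rho$ be bounded probability densities on a compact set $K$. There is a map $T$ into $K$, defined almost everywhere on $K$, which carries $\nu$ to $\rho$ and has the following property. If $\nu_g$ is the image of $\nu$ under

$$T_g(x)=x+\theta_g\,c_g\big(T(x)-x\big)\,g,$$

then each $\nu_g$ has a bounded density of bounded support, and

$$\sum p_gH(\nu_g)\le(1-\lambda)H(\nu)+\lambda H(\rho).$$

**PROOF:** With $\zeta$ from (A), define on $R^n$

$$\phi(x)=\max_{y\in K}\big[\zeta(y)-h(y-x)\big].$$

Since $\nabla^2h$ is bounded, (B) applies. Let $X$ be a Borel set of full measure in $K$ on which its conclusion holds. For $x\in X$, any maximizing $y$ satisfies $\nabla h(y-x)=\nabla\phi(x)$. Hence $y$ is unique, and we call it $T(x)$. By (A), $T$ carries $\nu$ to $\rho$. Moreover

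$$\phi(x')+h(T(x)-x')\ge\phi(x)+h(T(x)-x)\qquad\text{for all }x'\in R^n.\tag{4.3}$$

*The maps $T_g$ are one-to-one on $X$.* It suffices to consider two points $x$ and $x'=x+sg$ of $X$ with $s>0$. Put $v=T(x)-x$, $v'=T(x')-x'$, $c=c_g(v)$ and $c'=c_g(v')$. Adding (4.3) to the same inequality with $x$ and $x'$ interchanged, we get

$$h(v)+h(v')\le h(v-sg)+h(v'+sg).$$

We bound the right side by changing only the coefficient of $g$ in the representations of $v$ and $v'$. This yields

$$\psi_g(c)-\psi_g(c-s)\le\psi_g(c'+s)-\psi_g(c').$$

By strict convexity, $c-s\le c'$. Thus $T_g(x')-T_g(x)$ is $g$ multiplied by $s+\theta_g(c'-c)\ge s/2$, and is not zero.

*The Jacobians.* Fix $x\in X$ and put $v=T(x)-x$. By (4.2),

$$c_g(v)=\chi_g(\langle\nabla\phi(x),g\rangle),\qquad T(x)=x+\sum c_g(v)\,g .$$

Let $a_g=\chi_g'(\langle\nabla\phi(x),g\rangle)$ and $z_g=a_g\,g^{\mathsf T}\nabla^2\phi(x)\,g$. Let $U$ be the matrix with columns $\sqrt{a_g}\,g$. Then

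$$\nabla T=I+UU^{\mathsf T}\nabla^2\phi,\qquad\det\nabla T_g=1+\theta_gz_g .$$

By (4.3) and (4.2), $\nabla^2\phi\succeq-\nabla^2h(v)=-(UU^{\mathsf T})^{-1}$. Therefore

$$I+U^{\mathsf T}\nabla^2\phi\,U\succeq I-U^{\mathsf T}(UU^{\mathsf T})^{-1}U\succeq0,$$

the matrix subtracted being an orthogonal projection. The matrix on the left has determinant $\det\nabla T$ and diagonal entries $1+z_g$. Hence $z_g\ge-1$, and Hadamard's inequality gives

$$0\le\det\nabla T\le\prod_G(1+z_g).\tag{4.4}$$

*The entropies.* Since $T_g$ is one-to-one and $1+\theta_gz_g\ge1/2$, fact (C) gives

$$\nu_g(T_gx)=\frac{\nu(x)}{1+\theta_gz_g}.$$

In particular $\nu_g$ is bounded. Its support is bounded because $c_g(\cdot)$ is continuous. Since $\rho$ is a density, (C) also gives $\det\nabla T>0$ and $\rho(Tx)\det\nabla T\ge\nu(x)$, $\nu$-almost everywhere. Using $\log(1+\theta z)\ge\theta\log(1+z)$ and (4.4), we find

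$$\begin{aligned}\sum p_g\log\nu_g(T_gx)&\le\log\nu(x)-\lambda\sum\log(1+z_g)\\&\le(1-\lambda)\log\nu(x)+\lambda\log\rho(Tx).\end{aligned}$$

The terms of the first and last expressions are $\nu$-integrable, because all the densities are bounded and have bounded support. Integration completes the proof.

**THEOREM 2:** If $f$ satisfies 1° and 2°, then for every $\nu$ with $D(\nu)<\infty$

$$D\Big(\sum_Gp_g\,\nu P_g\Big)\le\sum_Gp_gD(\nu P_g)\le(1-\lambda)D(\nu).$$

**PROOF:** The first inequality is the convexity of $D$. For the second, suppose to begin with that $\nu$ and $\rho$ are bounded densities on a compact subset $K$ of the interior of $S$. Take $\eta>0$ smaller than every $\Delta x_j$ with $x\in K$ and $2\le j\le n$. Choose $\varepsilon$ by Lemma 4 for the set $K-K$, and apply Lemma 5.

For $v=T(x)-x$ and $2\le j\le n$ we have $\Delta v_j\ge-\Delta x_j$. Hence

$$\Delta(T_gx)_j\ge\Delta x_j-\tfrac12(\Delta x_j+\eta)>0,$$

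so $T_gx\in S$. Now $D(\nu)=\int f\,d\nu+H(\nu)+\text{constant}$. Integrating (4.1) and adding the inequality of Lemma 5, we obtain

$$\sum p_gD(\nu_g)\le(1-\lambda)D(\nu)+\lambda D(\rho)+L\eta .$$

The map $T_g$ moves each point parallel to $g$, so $\nu P_g=\nu_gP_g$. A kernel which preserves $\pi$ does not increase $D$. Therefore $D(\nu P_g)\le D(\nu_g)$. Letting $\eta\to0$ gives

$$\sum p_gD(\nu P_g)\le(1-\lambda)D(\nu)+\lambda D(\rho).$$

Let compact sets $K_i$ increase to the interior of $S$, and take $\rho=\pi(\cdot\mid K_i)$. Then $D(\rho)=-\log\pi(K_i)\to0$, which proves the theorem for our special $\nu$.

For general $\nu$, let $\nu^i$ be $\nu$ conditioned on $K_i\cap\{d\nu/d\pi\le i\}$. Then $D(\nu^i)\to D(\nu)$ by dominated convergence, and $\nu^iP_g\to\nu P_g$ in total variation. The result follows from the lower semicontinuity of $D$.

## 5. PROOF OF OPTIMALITY

We shall use a steep linear term to hold all but a few of the differences at zero. A direction is then useless unless its nonzero differences all lie among those few.

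Let $J\subset\{2,\dots,n\}$, let $J'$ be its complement in that set, and put

$$W_J=\{y:\Delta y_j=0\text{ for all }j\in J'\}.$$

For a unit vector $e\in W_J$ let

$$Q=I-(1-\kappa^{-1})ee^{\mathsf T},\qquad|y|_Q^2=\langle y,Qy\rangle .$$

We normalize all directions to have length one, and define

$$\gamma(d)=\frac{\langle e,d\rangle^2}{\kappa|d|_Q^2}\ \text{ if }d\in W_J,\qquad\gamma(d)=0\ \text{ otherwise}.$$

For $d\in W_J$ this is the squared cosine of the angle between $e$ and $d$ in the inner product given by $Q$.

We need the following inequality, which is familiar from quantum union bounds such as [7]. For orthogonal projections $\Pi_i$ in a Hilbert space,

$$\|y-\Pi_k\cdots\Pi_1y\|^2\le\sum_{i=1}^k\|y-\Pi_iy\|^2 .\tag{5.1}$$

It follows by induction, since $y-\Pi_ky'=(y-\Pi_ky)+\Pi_k(y-y')$ is an orthogonal sum.

**LEMMA 6:** Suppose that for some $J$ and $e$ a schedule satisfies

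$$\Gamma=E\sum_{i=1}^k\gamma(d_i)\le\frac2{25}.$$

Then it halves neither the error nor the entropy in $k$ steps.

**PROOF:** Note that $(1-\sqrt\Gamma)^2>1/2$. For $R\ge2$, the substitution $y=x-R\sum_{j\in J}t_j$ turns $S$ into the set

$$\Delta y_j\ge0\ \ (j\in J'),\qquad\Delta y_j\ge-R\ \ (j\in J).\tag{5.2}$$

On this set consider

$$f_R(y)=\tfrac12|y|_Q^2+R\sum_{j\in J'}\Delta y_j .$$

It satisfies 2° with $\mu=1/\kappa$ and $L=1$, and its minimum is $f_R(0)=0$.

*The error.* Start at $y^0=e$ and fix $d_1,\dots,d_k$. Consider a point $y\in W_J$ with $|y|_Q\le|e|_Q$. It has $|y|\le1$, so it satisfies (5.2).

If $d\in W_J$, then $A_dy$ is the $Q$-orthogonal projection of $y$ onto the $Q$-orthogonal complement of $d$, since this projection is again such a point. If $d\notin W_J$, a feasible move $sd$ must have $s\Delta d_j\ge0$ for all $j\in J'$. It therefore changes $f_R$ by at least

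$$|s|\Big(R\sum_{j\in J'}|\Delta d_j|-1\Big),$$

and so $A_dy=y$ when $R$ is large.

Thus for all large $R$ the $k$th iterate is a vector $y^k\in W_J$ which does not depend on $R$ and is obtained from $e$ by $Q$-orthogonal projections. By (5.1),

$$E|y^k-e|_Q^2\le\Gamma|e|_Q^2,\qquad\text{whence}\qquad E|y^k|_Q^2\ge(1-\sqrt\Gamma)^2|e|_Q^2 .$$

By Fatou's lemma, the expected error after $k$ steps exceeds $\frac12f_R(e)$ for large $R$.

*The entropy.* Let $\pi_R$ be the measure belonging to $f_R$, and let $\ell(y)=\langle e,y\rangle$. Take as coordinates the orthogonal projection $y'$ of $y$ on $W_J$ and the numbers $s_j=R\Delta y_j\ge0$, $j\in J'$. In these coordinates the unnormalized density tends pointwise to

$$\exp\Big(-\tfrac12|y'|_Q^2-\sum s_j\Big),$$

and it is dominated by $\exp(-|y'|^2/(2\kappa)-\sum s_j)$. Hence all moments converge. Since $e\in W_J$ and $Qe=e/\kappa$, we have

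$$\operatorname{Var}_{\pi_R}\ell\to\kappa,\qquad\int(\Delta y_j)^2\,d\pi_R\to0\quad(j\in J').$$

On a line $y+sd$, the conditional law of $s$ is a normal law of variance $|d|_Q^{-2}$ restricted to an interval. Such a restriction does not increase the variance [3]. So, in $L^2(\pi_R)$,

$$\|\ell-P_d\ell\|^2\le\frac{\langle e,d\rangle^2}{|d|_Q^2}\le\kappa .$$

If $d\in W_J$, the middle term is $\kappa\gamma(d)$. If $d\notin W_J$, choose $j\in J'$ with $\Delta d_j\ne0$. Then $\ell$ differs from a fixed multiple of $\Delta y_j$ by a function which is constant along $d$. Hence $\|\ell-P_d\ell\|\to0$.

Let $\ell_0=\ell-\int\ell\,d\pi_R$ and $\bar P=E\,P_{d_k}\cdots P_{d_1}$. From (5.1), Jensen's inequality and bounded convergence we obtain

$$\limsup_{R\to\infty}\frac{\|\ell_0-\bar P\ell_0\|^2}{\|\ell_0\|^2}\le\Gamma .$$

Fix $R$ so large that $\|\bar P\ell_0\|^2>\frac12\|\ell_0\|^2$. By approximation, the same inequality holds for some bounded $\ell_1$ of mean zero.

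Start from $\nu=(1+a\ell_1)\pi_R$ with $a$ small. The law after $k$ steps is $(1+a\bar P\ell_1)\pi_R$. As $a\to0$, the ratio of its relative entropy to $D(\nu)$ tends to $\|\bar P\ell_1\|^2/\|\ell_1\|^2>1/2$. This completes the proof.

**LEMMA 7:** Let $e$ be uniform on the unit sphere of a four-dimensional subspace of $W_J$, and let $\Pi$ be the orthogonal projection on that subspace. For every unit vector $d\in W_J$, the mean of $\gamma(d)$ is at most $|\Pi d|^2/\kappa$.

**PROOF:** We may write $\langle e,d\rangle=|\Pi d|\,\xi$, where $\xi$ is distributed as one coordinate of a uniform unit vector in $R^4$. Since $|d|_Q^2\ge1-\xi^2$,

$$\kappa\gamma(d)\le|\Pi d|^2\,\frac{\xi^2}{1-\xi^2}.$$

The last fraction is distributed as $Z_1^2/(Z_2^2+Z_3^2+Z_4^2)$ for independent standard normal $Z_i$, and this has mean $1$.

We can now prove the main result.

**THEOREM 3:** Let $n\ge144$ and $\kappa\ge1$. The least number of steps in which some schedule halves the error on $S$ lies between

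$$\frac{\kappa n^{3/2}}{3000}\qquad\text{and}\qquad4\kappa n^{3/2}.$$

The same is true for the entropy. The schedule of Section 2 satisfies the upper bound in both cases.

**PROOF:** By Theorems 1 and 2, $\lceil\kappa\Lambda\log2\rceil$ steps suffice, and this number is at most $4\kappa n^{3/2}$.

For the lower bound put $q=\lceil n/4\rceil$ and $m=\lfloor\sqrt q\rfloor$. Then $m\ge6$, so $q\ge5m+2$. Choose $j_0$ uniformly from $\{q+1,\dots,2q\}$. Choose five increments $j_a-j_{a-1}$ independently and uniformly from $\{1,\dots,m\}$, and let $J=\{j_0,\dots,j_5\}$. Since $n\ge4q-3$, we have

$$q+1\le j_0<j_5\le n+1-q .\tag{5.3}$$

Consider the vectors of $W_J$ which vanish outside $\{j_0,\dots,j_5-1\}$ and have sum zero. They form a subspace of dimension four. Choose $e$ uniformly from its unit sphere.

Fix a unit vector $d$, and call $j\in\{2,\dots,n\}$ a *jump* of $d$ if $\Delta d_j\ne0$. Then $d\in W_J$ exactly when all its jumps lie in $J$. We use Lemma 7 to bound the mean of $\kappa\gamma(d)$ over $J$ and $e$.

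**CASE I:** $d$ has no jump. Then $d$ is constant, so $\Pi d=0$ and the mean is zero.

**CASE II:** $d$ has one jump. This jump lies in $J$ with probability at most $6/q$. When it does, (5.3) shows that each of the two values of $d$ is taken at least $q$ times. Hence $d_i^2\le1/q$ for all $i$, and $|\Pi d|^2\le5m/q$. The mean is at most $30m/q^2$.

**CASE III:** $d$ has two jumps $j<j'$, and possibly others. For each of the $15$ pairs $a<b$, the probability that $j_a=j$ and $j_b=j'$ is at most $1/(qm)$. The mean is at most $15/(qm)$.

Since $\sqrt q/2\le m\le\sqrt q$, in every case the mean is at most

$$30q^{-3/2}\le240\,n^{-3/2}.$$

Now take any schedule, and choose $J$ and $e$ independently of it. If $k\le\kappa n^{3/2}/3000$, the mean of $\Gamma$ over $J$ and $e$ is at most $240/3000=2/25$. Lemma 6 therefore applies for some fixed $J$ and $e$. This completes the proof.

**REMARK:** Take $m=1$ in the same construction. For every tail, the mean of $\kappa\gamma$ is at most $30/q^2\le480/n^2$. Also, only $28$ of the $n(n+1)/2$ blocks lie in $W_J$, so for a uniformly chosen block the mean is at most $56/n^2$. Thus any schedule of tails alone needs at least of order $\kappa n^2$ steps. So does the uniform choice among all blocks, as stated in Section 1.

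## 6. THE BOUNDED SIMPLEX

A tail changes only one of the constrained differences, and this is what made tails useful in Section 3. No direction has that property on the bounded simplex

$$S_M=\{x:-M\le x_1\le\cdots\le x_n\le M\},\qquad M>0 .$$

A point of $S_M$ has $n+1$ nonnegative *gaps* $x_1+M,\ \Delta x_2,\dots,\Delta x_n,\ M-x_n$, whose sum is $2M$. Adding $y$ to $x$ changes the $j$th gap by $\Delta y_j$. We take over the definitions of Section 2 with $S_M$ in place of $S$.

**THEOREM 4:** Let $n\ge4$ and $\kappa\ge1$. On $S_M$, no schedule halves the error or the entropy in $\kappa n(n+1)/250$ or fewer steps. Independent uniform choices among all blocks halve the error in at most $\kappa n(n+1)/2$ steps.

**PROOF:** Let $J$ be a uniformly chosen five-element subset of $\{1,\dots,n+1\}$, and let $J'$ be its complement in that set. Define $W_J$, $Q$ and $\gamma$ as before. The forms $\Delta y_j$, $j\in J'$, are linearly independent, and $W_J$ has dimension four.

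Let $z\in S_M$ have gaps $2M/5$ on $J$ and zero elsewhere. The substitution

$$y=\frac{5R}{2M}(x-z)$$

turns $S_M$ into the set (5.2), and it preserves directions and condition numbers. The proof of Lemma 6 therefore applies without change.

Choose $e$ uniformly from the unit sphere of $W_J$. The $n+1$ differences of any $d\ne0$ have sum zero, so at least two of them are nonzero. Hence $d\in W_J$ with probability at most $20/(n(n+1))$. By Lemma 7, the mean of $\Gamma$ is at most $20k/(\kappa n(n+1))$. This is at most $2/25$ in the stated range, which proves the first assertion.

The second assertion follows by the usual argument (compare [12]). Decompose $v=x^*-x$ by Lemma 1. The sign conditions give

$$x+\kappa^{-1}c_bb\in S_M,\qquad\sum c_b^2|b|^2\le|v|^2 .$$

Put $N=n(n+1)/2$. The computation (4.1), with $p_b=1/N$, $\Lambda=N$ and $\theta_b=1/\kappa$, shows that each step multiplies the expected error by at most $1-1/(\kappa N)$. Since $\kappa N\ge10$, we have $\lceil\kappa N\log2\rceil\le\kappa N$. This completes the proof.
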